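# When Is Efficient Model Selection Possible?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In normal regression, AIC is asymptotically efficient if the list of candidate linear models is not too long. We replace this sufficient condition by one that is necessary and sufficient. AIC is efficient on every sublist of a given list if and only if each sublist admits some efficient rule, and this happens if and only if an effective number of models, defined by the geometry of the subspaces alone, grows subexponentially with the dimension. The same quantity replaces Kraft's inequality in risk bounds for complexity-penalized criteria, and a converse shows that such criteria match any estimator up to a constant. For a single arbitrary list, we also show that the maximal normalized regret of AIC is within an absolute constant of that of the best selection rule.

**Keywords and phrases:** AIC; asymptotic efficiency; minimax regret; model complexity; model selection; selection bias.

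## 1. Introduction

Suppose we observe
$$Y_i=f(\mathbf X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
at fixed design points, with independent normal errors of mean zero and known variance. We scale the variance to one and write $Y=f+\epsilon$ in $R^n$. A model $I$ is a linear subspace $S_I$ with dimension $r_I$ and orthogonal projection $P_I$. A list $\Gamma$ is a finite collection of models, with no restriction on its size or structure. The loss and risk of least squares in model $I$ are
$$L_I=\|f-P_IY\|^2,\qquad R_I=EL_I=\|f-P_If\|^2+r_I.$$
Their minima over the list in use are denoted by $L^*$ and $R^*$.

AIC (Akaike (1973)), which here coincides with $C_p$ (Mallows (1973)), corrects the bias of the residual sum of squares one model at a time. Shibata (1981), Li (1987) and Polyak and Tsybakov (1990) proved under summability conditions that the selected model has loss $(1+o_P(1))L^*$. Yang (1999) emphasized that in a long list many small errors can combine into a serious selection bias. He added to AIC a code length satisfying Kraft's inequality, bounded the resulting risk, and showed that the search is asymptotically free when the good models have short codes. Barron, Birgé and Massart (1999) and Birgé and Massart (2001) give a general theory of such penalties.

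Birgé and Massart (2007) showed that $C_p$ works when the number of models per dimension is subexponential, and can fail when it is exponential. Tibshirani and Rosset (2019) and Cauchois, Ali and Duchi (2021) bound its excess risk through $\log|\Gamma|$. Kneip (1994) avoids counting for ordered families. Lower bounds for all procedures are known for particular lists, notably all subsets of an orthogonal design (Donoho and Johnstone (1994), Foster and George (1994)).

These results leave two questions open. What property of a list produces selection bias? And when the bias occurs, is AIC to blame, or would every rule fail? The number of models cannot be the answer to the first question, since arbitrarily long lists can be harmless.

We answer both questions for arbitrary lists. The answer resembles the theorem of Vapnik and Chervonenkis (1991) on empirical risk minimization. As there, one candidate can hide the richness of the others, so efficiency is required of sublists as well. The deciding quantity is a packing number of subspaces that involves neither $f$ nor the noise. If it is subexponential in the dimension, AIC estimates all loss differences consistently at once. If it is not, there is a sublist on which no rule is efficient. To our knowledge, no such characterization was previously known.

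Section 2 defines the effective number of models, Section 3 gives examples, and Section 4 defines the criteria and efficiency. The main results are in Section 5 and are applied in Section 6. The proofs are collected in an appendix.

## 2. Effective Model Complexity

Logarithms are natural, and $d$ is Euclidean distance.

**Definition 1:** Let $0<\delta\le1$. Models $I_1,\dots,I_M$ are *$\delta$-separated* if there are points $x_j\in S_{I_j}$, all in one closed ball of radius 1, such that
$$d(x_j,S_{I_l})\ge\delta\quad\text{whenever } j\ne l.$$
The points $x_j$ are called *witnesses*. The *effective number* $\mathcal N(\mathcal A,\delta)$ of a family $\mathcal A$ is the largest size of a $\delta$-separated subfamily. We set $\mathcal N(\emptyset,\delta)=1$.

The center of the ball is arbitrary. The effective number is at most $|\mathcal A|$ for nonempty $\mathcal A$, and it is monotone and subadditive in $\mathcal A$.

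**Definition 2:** Let $0<\beta\le1/2$. Numbers $C_I\ge0$ form a *$\beta$-complexity* for $\Gamma$ if
$$\log\mathcal N\big(\{I\in\Gamma:\beta^2r_I+C_I\le h\},\ \beta^4/4\big)\le h\quad\text{for all }h\ge0.\tag{1}$$

Kraft's inequality $\sum_I2^{-C_I}\le1$ implies (1) for every $\beta$, since it permits at most $2^h$ models with $C_I\le h$.

## 3. Examples of Lists and Their Effective Numbers

Write $\Gamma(t)=\{I\in\Gamma:r_I\le t\}$.

I). *Nested models.* Two nested subspaces are never separated, so $\mathcal N(\Gamma,\delta)=1$.

II). *Nearly nested models.* Let $V_0\subset V_1\subset\cdots$ with $\dim V_k=k$, and let $d_k=o(k)$. For each $k$, include any number of subspaces between $V_k$ and $V_{k+d_k}$. Witnesses for these are $\delta$ apart modulo $V_k$, so there are at most $(3/\delta)^{d_k}$ of them. Hence $\log\mathcal N(\Gamma(t),\delta)=o(t)$, however many models are included.

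III). *Orthogonal blocks.* For $M$ mutually orthogonal nonzero subspaces, unit vectors serve as witnesses, and $\mathcal N(\Gamma,\delta)=M$.

## 4. Model Selection Criteria and Efficiency

AIC and the criterion ABC of Yang (1999) are
$$AIC(I)=\|Y-P_IY\|^2+2r_I,\qquad ABC(I)=AIC(I)+\lambda C_I.$$
A *rule* on a list is any data-dependent, possibly randomized, choice $\hat I$ of a member. It need not minimize a criterion.

Consider a list in $R^n$ for each $n$, and let $a_n\to\infty$. A rule is *efficient above $a_n$* if, for every $\eta>0$,
$$\sup_{f:\ R^*\ge\eta a_n}P_f\{L_{\hat I}>(1+\eta)L^*\}\to0.\tag{2}$$
This is Li's loss efficiency, uniformly over all $f$ whose best risk is at least of order $a_n$. The customary assumption $R^*\to\infty$ corresponds to requiring (2) for every $a_n\to\infty$.

## 5. Main Results

**Theorem 1.** For any lists $\Gamma_n$ and any $a_n\to\infty$, the following are equivalent.

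(a) For every $\delta\in(0,1]$,
$$\sup_{t\ge a_n}\frac{\log\mathcal N(\Gamma_n(t),\delta)}{t}\to0.$$

(b) Uniformly in $f\in R^n$,
$$\max_{I\in\Gamma_n}\frac{|AIC(I)-\|\epsilon\|^2-R_I|+|L_I-R_I|}{R_I+a_n}\to0\quad\text{in probability}.$$

(c) AIC is efficient above $a_n$ on every sequence of nonempty sublists of $\Gamma_n$.

(d) On every such sequence, some rule is efficient above $a_n$.

(e) On every such sequence, some rule satisfies (2) with $R_{\hat I}$ and $R^*$ in place of $L_{\hat I}$ and $L^*$.

Remarks:

1. The rules in (d) and (e) may be tailored to the sublist. Thus, if (a) fails, no penalty, cross-validation scheme or Bayes rule restores efficiency on all sublists.
2. Any assumption that a list is "not too large" passes to its sublists. Condition (a) is therefore the weakest assumption of this kind under which (2) can be proved for any procedure.
3. Estimating the variance consistently changes $AIC(I)$ by $o_P(1)\,r_I$, uniformly in $I$. So (b) and (c) persist over any set of $f$ on which the variance estimator is uniformly consistent.

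When (a) fails, a complexity penalty still controls the loss. The next two theorems show that (1) is the right condition on it.

**Theorem 2.** There is an absolute constant $\kappa\ge1$ with the following property. Let $0<\beta\le1/(2\kappa)$, let $(C_I)$ be a $\beta$-complexity, and let $\hat I$ minimize ABC with $\lambda\ge\kappa/\beta$. For every $f$ and $x\ge0$, with probability at least $1-e^{-x}$,
$$L_{\hat I}\le\min_{I\in\Gamma}\{(1+4\kappa\beta)L_I+4\lambda C_I\}+4\lambda(x+1/\beta).$$

**Theorem 3.** Let $\rho_I\ge1$. Suppose some estimator $\tilde f$, of any form, satisfies $E\|\tilde f-f\|^2\le\rho_I$ for all $I\in\Gamma$ and $f\in S_I$. Then $C_I=512\beta^{-8}\rho_I$ is a $\beta$-complexity. Consequently, for each $\eta>0$, ABC with a penalty proportional to $\rho_I$ satisfies
$$EL_{\hat I}\le\min_{I\in\Gamma}\{(1+\eta)\,d(f,S_I)^2+K_\eta\rho_I\}\quad\text{for all }f,$$
where $K_\eta$ and the proportionality factor depend only on $\eta$.

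Thus (1) describes, up to absolute constants, all risk bounds that can hold simultaneously on the models of a list. Theorem 3 is in the spirit of the local entropy theory of Le Cam (1973) and Birgé (1983). That theory determines risks up to constant factors, which is too coarse to decide efficiency.

Our last theorem involves no sublists. Suppose all models lie in a subspace of dimension $p\ge1$. One may always take $p=n$. Define the maximal normalized regret and its minimax value by
$$\mathcal E(\hat I)=\sup_{f\in R^n}\frac{E(L_{\hat I}-L^*)}{R^*+p},\qquad \mathcal E^*=\inf_{\hat I}\mathcal E(\hat I).$$

**Theorem 4.** For every list,
$$\mathcal E(AIC)\le212\,\mathcal E^*.$$
For a sequence of lists with $p\to\infty$, both sides tend to zero if and only if $\log\mathcal N(\Gamma_n,\delta)=o(p)$ for every $\delta$.

## 6. Applications

### 6.1. Subset selection

For well-conditioned designs, the dividing line is exactly exponential growth of the number of models.

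**Corollary 1:** Suppose the models in $\Gamma_n$ are spanned by distinct subsets of the columns of a matrix of full column rank, whose condition number is bounded in $n$. Then (a)–(e) hold if and only if $\sup_{t\ge a_n}t^{-1}\log\max(|\Gamma_n(t)|,1)\to0$.

### 6.2. Sparse subset models

Following Yang (1999), let $N_1<N_2<\cdots$ be positive integers that limit the depth of the search. Fix an orthonormal basis of $R^n$. Let $\Gamma_n$ consist of the index sets $\{l_1<\dots<l_k\}\subset\{1,\dots,n\}$, of any size $k$, with $l_j\le N_j$ for all $j$.

**Corollary 2:** If $N_k/k\to1$, AIC is efficient above every $a_n\to\infty$. If $\liminf N_k/k>1$, $a_n\to\infty$ and $a_n\le n$, then no rule is efficient above $a_n$ on $\Gamma_n$ itself.

### 6.3. Why sublists are needed

Take $\lceil e^{r/1000}\rceil$ orthogonal blocks of dimension $r=a_n$, together with the model $\{0\}$. Condition (a) fails, yet AIC is efficient on the full list.

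Indeed, by Fact 3 below, with probability tending to one every block has $|\|P_I\epsilon\|^2-r|\le r/10$. A block with $\|P_If\|^2<r/100$ is then beaten by $\{0\}$ in both loss and AIC. At most $1+100R^*/r$ other blocks remain. Along any sequence of $f$ with $R^*\ge\eta r$, Theorem 1 applies to these blocks and $\{0\}$, with $R^*$ in place of $a_n$.

So efficiency on a single list, at risk levels far below $p$, is not inherited by sublists. We do not characterize that property.

## Appendix: Proofs of the Results

Below, $K$ is an absolute constant that may change from line to line, $g$ and $\tilde g$ are independent standard normal vectors, and $P^\perp=\mathrm{Id}-P$. Put $u_I=P_I^\perp f$ and $Z_I=Z_I(\epsilon)=\|P_I\epsilon\|^2-r_I$. Then
$$L_I=R_I+Z_I,\qquad AIC(I)=\|\epsilon\|^2+R_I+2\langle u_I,\epsilon\rangle-Z_I.\tag{3}$$

We use four standard facts; see Boucheron, Lugosi and Massart (2013) and, for Fact 3, Laurent and Massart (2000).

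*Fact 1.* If $F$ is $\ell$-Lipschitz and $m$ is the mean or median of $F(g)$, then $P\{\pm(F(g)-m)\ge s\}\le e^{-s^2/(2\ell^2)}$. Also $E\max_{j\le M}|\langle v_j,g\rangle|\le\sqrt{2\log(2M)}\max_j\|v_j\|$.

*Fact 2 (Dudley).* If $T$ is covered by $e^{H(s)}$ balls of radius $s$ for each $s\le\gamma$, then
$$E\sup\{\langle x-z,g\rangle:x,z\in T,\ \|x-z\|\le\gamma\}\le K\int_0^\gamma\sqrt{H(s)}\,ds.$$

*Fact 3.* If $0\preceq A\preceq\mathrm{Id}$, each of the two inequalities
$$-2\sqrt{x\operatorname{tr}A^2}\le g'Ag-\operatorname{tr}A\le2\sqrt{x\operatorname{tr}A^2}+2x$$
fails with probability at most $e^{-x}$.

*Fact 4 (Fano).* Let $J$ be uniform on $M\ge2$ points. Suppose each conditional law of $Y$ given $J$ has Kullback–Leibler divergence at most $D$ from one fixed law. Then every rule has $P\{\hat J\ne J\}\ge1-(D+\log2)/\log M$.

The first lemma takes the place of the union bound over models.

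**Lemma 1.** Let $B$ be a ball of radius 1. Let $(I,x)$ and $(\tilde I,\tilde x)$ be i.i.d., with $I\in\mathcal A$ and $x\in S_I\cap B$. Then
$$P\{d(x,S_{\tilde I})<\delta\}\ge\tfrac12\,\mathcal N(\mathcal A,\delta)^{-2}.$$

*Proof.* Write $\mathcal N=\mathcal N(\mathcal A,\delta)$. Among $\mathcal N+1$ independent copies, some ordered pair $j\ne l$ has $d(x_j,S_{I_l})<\delta$. There are at most $2\mathcal N^2$ such pairs. ∎

Define
$$\omega(\mathcal A)=\sup_{\|v\|\le1}E\max_{I\in\mathcal A}|\langle P_Iv,g\rangle|.$$

**Lemma 2.** Let $\Pi$ be an orthogonal projection of rank $k$, and let $D_I=\Pi^\perp P_I\Pi^\perp$. Then
$$E\max_{I\in\mathcal A}|Z_I-(\epsilon'D_I\epsilon-\operatorname{tr}D_I)|\le4\sqrt k\,\omega(\mathcal A).$$

*Proof.* The matrix $G_I=P_I-D_I=P_I\Pi+\Pi P_I\Pi^\perp$ is symmetric. By Jensen's inequality and a rotation of $(g,\tilde g)$, the left side is at most
$$E\max_I|g'G_Ig-\tilde g'G_I\tilde g|=2E\max_I|g'G_I\tilde g|.$$
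Now $g'G_I\tilde g=\langle P_I\Pi\tilde g,g\rangle+\langle P_I\Pi g,\Pi^\perp\tilde g\rangle$. Conditioning on $\tilde g$ bounds the expected maximum for the first term by $\sqrt k\,\omega(\mathcal A)$. For the second, condition on $g$ and use Jensen's inequality to replace $\Pi^\perp\tilde g$ by $\tilde g$. This gives the same bound. ∎

**Lemma 3.** Let $0<\beta\le1/2$, $h\ge1/\beta$, $t=h/\beta^2$ and $\delta=\beta^4/4$. Suppose $\mathcal N(\mathcal A,\delta)\le e^h$, and $r_I\le t$ and $\|u_I\|^2\le t$ for all $I\in\mathcal A$. Then $\max_{I\in\mathcal A}(|\langle u_I,\epsilon\rangle|+|Z_I|)$ has mean at most $K\beta t$, and exceeds $K\beta t$ with probability at most $3e^{-h}$.

*Proof.* Note that $h\ge2$, $t\ge4h$ and $\sqrt{th}=\beta t$. Let $U=\bigcup_{I\in\mathcal A}S_I$.

*Step 1: oscillation on $U$.* Let $B$ be a ball of radius 1. Take $M$ points of $U\cap B$ at mutual distances greater than $1/2$. Those within $\delta$ of a given $S_J$ project to points more than $1/4$ apart in a unit ball of $S_J$, so they number at most $9^t$. Lemma 1, applied to the uniform law on the $M$ points, gives $M\le2e^{2h}9^t\le e^{3t}$.

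Since $U$ is a cone, its intersection with any ball is therefore covered by $e^{3t}$ balls of half the radius. By iteration, $U\cap B$ is covered by $\exp(3t\lceil\log_2(1/s)\rceil)\le e^{3t/s}$ balls of radius $s\le1$. By Fact 2,
$$\Omega_B=\sup\{\langle x-z,\epsilon\rangle:x,z\in U\cap B,\ \|x-z\|\le\beta^2\}$$
satisfies $E\Omega_B\le K\sqrt h$.

*Step 2: linear terms.* Consider any $f$ with $\|u_I\|\le1$ on $\mathcal A$. The points $f-u_I\in S_I$ lie in the unit ball $B$ about $f$. Since $u_J\perp S_J$,
$$d(f-u_I,S_J)\ge\langle f-u_I,u_J\rangle=\tfrac12\big(\|u_I-u_J\|^2+\|u_J\|^2-\|u_I\|^2\big).$$
Take a maximal set of vectors $u_I$ at mutual distances at least $\beta^2$. Sort them by $\|u_I\|^2$ into at most $3\beta^{-4}$ intervals of length $\beta^4/2$. By the display, the models in one interval are $\delta$-separated. The set therefore has at most $3h^4e^h\le e^{Kh}$ members.

Fact 1 for this set, and the bound on $E\Omega_B$, give $E\max_I|\langle u_I,\epsilon\rangle|\le K\sqrt h$. By homogeneity, for every $f$,
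$$E\max_I|\langle u_I,\epsilon\rangle|\le K\sqrt h\,\max_I\|u_I\|.$$
In particular, $\omega(\mathcal A)\le K\sqrt h$.

*Step 3: upper deviations of $Z_I$.* Let $\Psi=\max_I(\|P_I\epsilon\|-\sqrt{r_I})$, with maximizer $I(\epsilon)$ and median $m$. Let $B$ be the unit ball about 0. The event $\{\Psi\ge m,\ \Omega_B\le4E\Omega_B\}$ has probability at least $1/4$. It contains an event $F$, of probability at least $1/(8h)\ge e^{-2h}$, on which $\sqrt{r_{I(\epsilon)}}$ varies by at most $\sqrt h$.

Draw $\epsilon$ and $\tilde\epsilon$ independently, each conditioned on $F$. Put $I=I(\epsilon)$, $\tilde I=I(\tilde\epsilon)$ and $x=P_I\epsilon/\|P_I\epsilon\|$, with $0/0=0$. If $d(x,S_{\tilde I})<\delta$, then
$$\|P_{\tilde I}\epsilon\|\ge\langle P_{\tilde I}x,\epsilon\rangle\ge\|P_I\epsilon\|-\Omega_B\ge\sqrt{r_{\tilde I}}+m-K\sqrt h.$$
Since $\tilde I$ is independent of $\epsilon$, Lemma 1 and Fact 1 yield
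$$\tfrac12e^{-2h}\le e^{2h}\exp\{-(m-K\sqrt h)_+^2/2\}.$$
Hence $m\le K\sqrt h$.

*Step 4: lower deviations of $Z_I$.* For $\mathcal B\subset\mathcal A$, the function $\Phi_{\mathcal B}=\max_{I\in\mathcal B}(r_I-\|P_I\epsilon\|^2)_+$ is $2\sqrt t$-Lipschitz. Let
$$\mathcal B_J=\{I\in\mathcal A:\operatorname{tr}(P_IP_J^\perp)\le64h\}.$$
Lemma 2 with $\Pi=P_J$, together with $D_I\succeq0$, gives
$$E\Phi_{\mathcal B_J}\le64h+4\sqrt t\,\omega(\mathcal A)\le K\beta t.$$

Let $I=I(\epsilon)$ now attain $\Phi_{\mathcal A}$. Given $I$, let $x=P_Ig/(2\sqrt t)$, with $g$ conditioned on $\|P_Ig\|^2\le4t$. The conditioning event has probability at least $3/4$. If $I\notin\mathcal B_J$, Fact 3 shows that, before conditioning, $\|P_J^\perp P_Ig\|^2\ge32h$ except with probability $e^{-4h}$. This inequality implies $d(x,S_J)>\delta$. By Lemma 1,
$$P\{I\in\mathcal B_{\tilde I}\}\ge\tfrac12e^{-2h}-\tfrac43e^{-4h}\ge e^{-3h}.$$
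So for some fixed $J$, the $4\sqrt t$-Lipschitz function $\Phi_{\mathcal A}-\Phi_{\mathcal B_J}$ vanishes with probability at least $e^{-3h}$. By Fact 1 its mean is at most $4\sqrt{6th}$. Hence $E\Phi_{\mathcal A}\le K\beta t$.

Finally, $|Z_I|\le\Phi_{\mathcal A}+2\sqrt t\,\Psi_++\Psi_+^2$. Apply Fact 1 to $\max_I|\langle u_I,\epsilon\rangle|$, $\Psi$ and $\Phi_{\mathcal A}$, whose Lipschitz constants are at most $\sqrt t$, $1$ and $2\sqrt t$. ∎

**Proof of Theorem 2:** Put $y=x+1/\beta$ and $\Delta_I=2|\langle u_I,\epsilon\rangle|+2|Z_I|$. For $k\ge0$, apply Lemma 3 with $h=2^ky$ to $\{I:\beta^2R_I+C_I\le h\}$. Its hypotheses follow from (1). The exceptional probabilities sum to at most $3\sum_ke^{-2^ky}\le e^{-x}$.

For each $I$, use the first of these families that contains it. For a suitable absolute $\kappa\ge1$, with probability at least $1-e^{-x}$,
$$\Delta_I\le\frac\kappa2\Big(\beta R_I+\frac{C_I+y}{\beta}\Big)\quad\text{for all }I.\tag{4}$$
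Since $R_I\le L_I+\Delta_I$ and $\kappa\beta\le1/2$, this gives $\Delta_I\le\kappa\beta L_I+\lambda(C_I+y)$. By (3), $|AIC(I)-\|\epsilon\|^2-L_I|\le\Delta_I$. Thus $ABC(\hat I)\le ABC(I)$ implies
$$(1-\kappa\beta)L_{\hat I}\le(1+\kappa\beta)L_I+2\lambda(C_I+y).$$
Dividing by $1-\kappa\beta\ge1/2$ gives the theorem. ∎

**Proof of Theorem 1:** Assume (a) and fix a small $\beta$. For large $n$, the constant $C_I=\beta^2a_n$ is a $\beta$-complexity. By (4) with $x=\beta^2a_n$, with probability tending to one uniformly in $f$, all models satisfy $\Delta_I\le K\beta(R_I+a_n)$. Since $\beta$ is arbitrary, (3) gives (b).

Under (b), on any sublist with $R^*\ge\eta a_n$, both $AIC(I)-\|\epsilon\|^2$ and $L_I$ equal $(1+o_P(1))R_I$ uniformly in $I$. This gives (c) and (e). Clearly (c) implies (d).

Now suppose (a) fails. We show that (d) and (e) fail, passing to subsequences freely. There are $\delta$, $c\in(0,1)$ and $t=t_n\ge a_n$ with $\log\mathcal N(\Gamma_n(t),\delta)\ge5ct$. So there is a $\delta$-separated family $\mathcal F_0$ of $\lceil e^{4ct}\rceil$ models of one dimension $r\le t$. Denote the witnesses by $x_I$.

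We construct a sublist $\mathcal G\subset\mathcal F_0$, draw $J$ uniformly from it, and choose $f$ given $J$, independently of $\epsilon$. For some constant $c_1>0$, the following will hold.

(i) Every rule has $P\{\hat I\ne J\}\ge c_1$ for large $n$.

(ii) With probability tending to one, $\min_{\mathcal G}R_I\ge c_1t$, $L_J\le t/c_1$, and $L_I\ge L_J+c_1t$ for all other $I\in\mathcal G$.

Together these contradict (2) on $\mathcal G$ for small $\eta$.

*Case 1: $\omega(\mathcal F_0)>6s\sqrt t$ along a subsequence, for a constant $s>0$.* There is a $v$ with $\|v\|\le1$ for which the vectors $v_I=P_I^\perp v$ satisfy $E\max_I|\langle v_I,g\rangle|\ge6s\sqrt t-1$. Take a maximal set of them at mutual distances at least $s$, and let $M$ be its size. By Fact 1, for large $t$,
$$6s\sqrt t-1\le\sqrt{2\log(2M)}+3s\sqrt t.$$
We can therefore keep a subset $\mathcal G$ of this set, with $\log|\mathcal G|\ge s^2t$, on which $\|v_I\|^2$ varies by at most $1/t$.

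Fix a constant $A\ge s+1$ with $As^3\ge s^2+4$, and put $f=\sqrt t\,(Av-sv_J)$. The divergence from $N(\sqrt tAv,\mathrm{Id})$ is at most $s^2t/2$, so Fact 4 gives (i). For $I\ne J$,
$$\frac{\|u_I\|^2-\|u_J\|^2}{t}\ge2As\big(\|v_J\|^2-\langle v_I,v_J\rangle\big)-s^2-o(1)\ge4-o(1).$$
Also $(s^2/4-o(1))t\le\|u_J\|^2\le A^2t$, and $\|P_J\epsilon\|^2\le2t$ with probability tending to one. This gives (ii).

*Removing a common part.* If Case 1 does not occur, then $\omega(\mathcal F_0)=o(\sqrt t)$. Put
$$q=c\delta^4/64,\qquad\theta=cq^2/48,\qquad\xi=\theta^2/c.$$
The next step adapts to subspaces the extraction of a spread family in sunflower arguments (Alweiss, Lovett, Wu and Zhang (2021)).

Start with $V=\{0\}$ and $\mathcal F=\mathcal F_0$. Let $\Pi$ project onto $V$, and let $D_I=\Pi^\perp P_I\Pi^\perp$. Say that $I$ *overlaps* $J$ if $\operatorname{tr}(D_ID_J)>\xi t$. If some $J\in\mathcal F$ is overlapped by at least $e^{-\theta^2t}|\mathcal F|$ members of $\mathcal F$, replace $\mathcal F$ by those members and $V$ by $V+S_J$. Repeat as long as possible.

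The range of $D_J$ is the orthogonal complement of $V$ in $V+S_J$, and $D_J\preceq\mathrm{Id}$. So a step increases $\operatorname{tr}(P_I\Pi)$ by at least $\operatorname{tr}(P_ID_J)=\operatorname{tr}(D_ID_J)>\xi t$ for each surviving $I$. This trace never exceeds $t$, so there are at most $1/\xi$ steps. At the end, $\dim V\le t/\xi$ and $|\mathcal F|\ge e^{3ct}$.

Choose $\mathcal F'\subset\mathcal F$, of size at least $|\mathcal F|/(t+1)^2$, on which $\operatorname{tr}D_I^2$ and $\operatorname{tr}D_I^3$ have constant integer parts. Along a subsequence, these traces equal $(q_2+o(1))t$ and $(q_3+o(1))t$. Since $0\preceq D_I\preceq\mathrm{Id}$ and $\operatorname{tr}D_I\le t$, the Cauchy–Schwarz inequality gives $q_2^2\le q_3\le q_2\le1$.

By Lemma 2, $Z_I=\epsilon'D_I\epsilon-\operatorname{tr}D_I+o_P(t)$ uniformly on $\mathcal F_0$. Also $Z_J=o_P(t)$, since $J$ is independent of $\epsilon$. Let $\mathcal G\subset\mathcal F'$ have $\lceil e^{mt}\rceil$ members, for a constant $m>0$. Fact 3 and a union bound give, uniformly in $I\in\mathcal G$,
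$$L_I-L_J\ge\|u_I\|^2-\|u_J\|^2-2t\sqrt{q_2m}-o_P(t).\tag{5}$$

*Case 2: $q_2\le q$.* Take $m=c$ and any such $\mathcal G$. Let $e_J$ be a unit vector orthogonal to $S_J$, and put $f=\sqrt{ct}\,(x_J+\delta e_J/4)$. These means lie in a ball of radius $\frac54\sqrt{ct}$, so Fact 4 applies with $D=25ct/32$ and gives (i). Moreover,
$$\|u_J\|^2=c\delta^2t/16,\qquad\|u_I\|^2\ge9c\delta^2t/16\quad(I\ne J).\tag{6}$$
Since $2\sqrt{qc}=c\delta^2/4$, (5) gives (ii).

*Case 3: $q_2>q$.* Here the signal that can be hidden from every rule and the chance advantage of a wrong model agree to first order. The skewness of the chi-square distribution decides between them. Put
$$m=\theta^2q_2/4-\theta^3q_3/16\in(0,\theta^2/4].$$
Each member of $\mathcal F$ overlaps fewer than $e^{-\theta^2t}|\mathcal F|$ members. Greedy selection therefore finds at least $e^{\theta^2t}/(2(t+1)^2)$ members of $\mathcal F'$, no two of which overlap. Let $\mathcal G$ consist of $\lceil e^{mt}\rceil$ of them, and put $f=\sqrt\theta\,D_J^{1/2}g$.

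Given $J$, the law of $Y$ is $N(0,\mathrm{Id}+\theta D_J)$. For $0\le z\le1/3$ we have $z-\log(1+z)\le z^2/2-z^3/4$. The divergence from $N(0,\mathrm{Id})$ is thus at most
$$\big(\theta^2q_2/4-\theta^3q_3/8+o(1)\big)t.$$
The limiting coefficient is strictly less than $m$, so Fact 4 gives (i).

Since $f\perp V$, we have $\|P_If\|^2=\theta\,g'D_J^{1/2}D_ID_J^{1/2}g$. For $I=J$ this is $\theta q_2t+o_P(t)$. For the other $I\in\mathcal G$, the matrix has trace at most $\xi t$. By Fact 3 and a union bound, with probability tending to one all of them satisfy
$$\|P_If\|^2\le\theta(2\xi+3m+o(1))t\le3\theta^3t/c.$$
Finally, $2\sqrt{q_2m}\le\theta q_2-\theta^2q_3/8$. So (5) gives
$$\frac{L_I-L_J}{t}\ge\frac{\theta^2q_3}{8}-\frac{3\theta^3}{c}-o_P(1)\ge\frac{\theta^2q^2}{16}-o_P(1).$$
Also $\min_{\mathcal G}R_I\ge r\ge(q_2-o(1))t$, and $L_J\le\|f\|^2+\|P_J\epsilon\|^2\le3t$ with probability tending to one. This proves (ii). Hence (d) fails in all cases.

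For (e), apply the construction of Case 2 to any $\lceil e^{ct}\rceil$ members of $\mathcal F_0$. Then (i) holds, and (6) gives (ii) with $R$ in place of $L$. ∎

**Proof of Theorem 3:** Put $\delta=\beta^4/4$, so that $C_I=32\rho_I/\delta^2$. Take $M$ $\delta$-separated models with $C_I\le h$ and witnesses $x_j$. Then $h\ge32$, so in proving $\log M\le h$ we may assume $M\ge4$.

Consider the means $\alpha x_j$, with $\alpha^2=\frac12\log M$. They lie in their respective models and are at least $\alpha\delta$ apart. By Fact 4, the mean nearest to $\tilde f$ is wrong with average probability at least $1/4$. Hence
$$\delta^2h/32\ge\max_j\rho_{I_j}\ge\alpha^2\delta^2/16=\delta^2(\log M)/32,$$
which proves (1). For the risk bound, integrate Theorem 2 over $x$ with a small $\beta$. Then use $r_I\le\rho_I$, which holds because the minimax risk on $S_I$ is $r_I$. ∎

**Proof of Theorem 4:** A component of $f$ orthogonal to the $p$-dimensional subspace leaves the regret of AIC unchanged and increases $R^*$. For $f$ in the subspace, the remaining coordinates of $Y$ serve only as randomization. So we may take $n=p$. Under any prior, the smallest Bayes regret is at most $\mathcal E^*E(R^*+p)$.

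Let $\zeta=E(\max_IZ_I-\min_IZ_I)$. First take the prior $f=g$. Then
$$L_I=\|g\|^2-\langle P_I(g+\epsilon),g-\epsilon\rangle=\|g\|^2-Z_I(g)+Z_I(\epsilon).\tag{7}$$
Since $g-\epsilon$ is independent of $Y$, every rule has $EL_{\hat I}=p$. Its Bayes regret is thus $E\max_I(Z_I(g)-Z_I(\epsilon))$, which is at least $\zeta/2$ by Jensen's inequality. As $ER^*\le p$, we get
$$\zeta\le4p\,\mathcal E^*.\tag{8}$$

Next take the prior $\mu+\sqrt\tau g$, with $0<\tau\le1$. Put $v_I=P_I^\perp\mu$ and $b_I=\|v_I\|^2+(1-\tau)r_I$. Then
$$L_I=\tau\|g\|^2+b_I+2\sqrt\tau\langle v_I,g\rangle+Z_I(\epsilon)-\tau Z_I(g),$$
and $ER^*\le\min_Ib_I+p$. The function
$$\psi(s)=E\max_I(s\langle v_I,g\rangle-b_I)+\min_Ib_I$$
is convex and nonnegative, with $\psi(0)=0$. The posterior mean of $g$ is distributed as $\gamma g$, where $\gamma^2=\tau/(1+\tau)\le1/2$. So every rule has Bayes regret at least
$$\psi(2\sqrt\tau)-\psi(2\gamma\sqrt\tau)-2\zeta\ge\tfrac14\psi(2\sqrt\tau)-2\zeta.$$
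With (8), this yields
$$\psi(2\sqrt\tau)\le4\mathcal E^*(\min_Ib_I+10p).\tag{9}$$

Now fix $f$. Let $\hat I$ minimize AIC and let $I^*$ minimize $R_I$. By (3),
$$R_{\hat I}-R^*\le2\langle u_{I^*}-u_{\hat I},\epsilon\rangle+Z_{\hat I}-Z_{I^*}.$$
Double this inequality, subtract $R_{\hat I}-R^*$ from both sides, and take expectations. This gives $E(R_{\hat I}-R^*)\le\phi+2\zeta$, where
$$\phi=E\max_I(4\langle u_I,g\rangle-R_I)+R^*.$$
Hence $E(L_{\hat I}-L^*)\le\phi+3\zeta$. With $\tau=4/5$ and $\mu=f/\sqrt5$, we have $b_I=R_I/5$ and $\psi(2\sqrt\tau)=\phi/5$. By (8) and (9),
$$\phi+3\zeta\le\mathcal E^*(4R^*+212p),$$
which proves the first assertion.

Suppose $\log\mathcal N(\Gamma_n,\delta)=o(p)$ for all $\delta$. Apply Theorem 2 with the constant complexity $C_I=\log\mathcal N(\Gamma_n,\beta^4/4)$, and integrate over $x$. Since $EL^*\le R^*$, we get $\limsup\mathcal E(AIC)\le4\kappa\beta$ for every small $\beta$.

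Conversely, suppose $\mathcal E^*\to0$ but the condition fails. Along a subsequence there is a $\delta$-separated family $\mathcal G$ of models of one dimension, with $\log|\mathcal G|\ge cp$ for some $c\in(0,1/4]$. For $J\in\mathcal G$, take $f=\sqrt{cp}\,x_J$. Then $u_J=0$, and $c\delta^2p\le\|u_I\|^2\le p$ for the other $I\in\mathcal G$.

Let $w=E\max_{I\in\mathcal G}\langle u_I,g\rangle$. Apply (9) with $\tau=1$ and $\mu=(w/p)f$. Here $\min_Ib_I=0$, so
$$w^2/p\le\psi(2)\le40p\,\mathcal E^*.$$
Thus $w$ and $\zeta$ are $o(p)$, uniformly in $J$. By (3) and Markov's inequality, AIC restricted to $\mathcal G$ selects $J$ with probability tending to one. This contradicts Fact 4 with $D=cp/2$. ∎

The corollaries use a variant of a random weighting bound of Barvinok and Samorodnitsky (2007).

**Lemma 4.** There is an absolute $c_0>0$ such that every nonempty finite family $\mathcal A$ of index sets satisfies
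$$E\max_{I\in\mathcal A}\sum_{i\in I}(g_i^2-\tilde g_i^2)\ge c_0\log|\mathcal A|.$$

*Proof.* The variable $W=g_1^2-\tilde g_1^2$ is symmetric. For some $c_0\in(0,1]$, it satisfies $P\{W>s\}\ge c_0e^{-s}$ for all $s\ge0$. So $E(W-s)_+\ge c_0e^{-s}\ge c_0\log(1+e^{-s/c_0})$, and
$$E\max(a,b+W)=\max(a,b)+E(W-|a-b|)_+\ge c_0\log(e^{a/c_0}+e^{b/c_0}).$$
Split $\mathcal A$ according to whether a set contains the last index. The claim follows by induction on the number of indices, using Jensen's inequality in the other coordinates. ∎

**Proof of Corollary 1:** The counting condition implies (a). For the converse, note that the design matrix, divided by its norm, maps $\delta$-separated coordinate subspaces to $(\delta/k)$-separated models, where $k$ bounds the condition number. So (a) also holds for the coordinate subspaces.

Fix $\beta$. For large $n$ and all $t\ge a_n$ with $\Gamma_n(t)$ nonempty, Lemma 3 applies to these subspaces with $f=0$ and $h=\beta^2t$. By Lemma 4,
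$$c_0\log|\Gamma_n(t)|\le2E\max_I|Z_I|\le K\beta t.$$
Since $\beta$ is arbitrary, the counting condition follows. ∎

**Proof of Corollary 2:** If $N_k/k\to1$, then $|\Gamma_n(t)|\le\sum_{k\le t}\binom{N_k}{k}=e^{o(t)}$, and Theorem 1 applies.

For the second assertion, put $k=\lfloor a_n/3\rfloor$ and $T=\{1,\dots,3k\}$. For some $c\in(0,1]$ and large $n$, we have $N_j\ge j+\lfloor ck\rfloor$ for all $j\ge k$. So $\Gamma_n$ contains the union of $\{1,\dots,k\}$ with any $k$ of the next $k+\lfloor ck\rfloor$ indices. These sets form a family $\mathcal A$ of at least $2^{\lfloor ck\rfloor}$ subsets of $T$.

Let the coefficients $f_i$ be independent standard normal on $T$ and zero elsewhere. For any rule,
$$L_{\hat I}-L^*\ge\Delta:=L_{\hat I\cap T}-\min_{I\in\mathcal A}L_I.$$
By the argument at (7) and Lemma 4, $E\Delta\ge c_0\log|\mathcal A|$. Also $\Delta\le\sum_{i\in T}(f_i^2+\epsilon_i^2)$, a $\chi^2_{6k}$ variable. The Cauchy–Schwarz inequality then gives $P\{\Delta\ge c'k\}\ge c'$ for a constant $c'>0$. With probability tending to one, $L^*\le7k$ and $R^*\ge\sum_{i\in T}\min(f_i^2,1)\ge k$. Hence (2) fails. ∎
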